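\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}

\title{A Short Proof of Near-Linear Runtime\\ for Osborne's Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Osborne's algorithm balances a matrix by rescaling one row/column pair at a time, in cyclic order. Cai, Altschuler, and Diakonikolas proved in 2025 that it runs in near-linear time. We give a short, self-contained proof of their theorem, including its faster rate for graphs of small diameter, with explicit constants. The proof rests on an identity: each update lowers the sum of the matrix entries by exactly $\sum (x-y)^2/(x+y)$, where $x$ and $y$ range over the old and new values of the entries. One application of Cauchy--Schwarz then shows that a cycle ending with imbalance $g$ has divided this sum by at least $1+g^2/4$. Both rates follow by telescoping, without the case analysis, restarts, or phases of the original argument.
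\end{abstract}

\section{Introduction}

Numerical eigenvalue solvers usually begin by conjugating their input by a diagonal matrix, chosen so that each row has about the same norm as the corresponding column. This step, called matrix balancing, goes back to Osborne~\cite{Osb60} and to Parlett and Reinsch~\cite{PR69}. For any $\ell_p$ norm with $p<\infty$, passing to the $p$-th powers of the absolute values of the entries puts it in the following form.

\begin{problem}
Let $A \in \R_{\geq 0}^{n\times n}$. Compute a positive diagonal matrix $D$ for which the vector $r(M)$ of row sums of $M = DAD^{-1}$ agrees with its vector $c(M)$ of column sums.
\end{problem}

The matrix $A$ is \emph{balanceable} if such a $D$ exists. The diagonal of $A$ plays no role in this problem and, as usual, is taken to be zero. An \emph{$\eps$-balancing} is a choice of $D$ for which $M$ has \emph{imbalance}
\begin{equation}\label{eq:imbalance}
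    g(M) := \frac{\|r(M)-c(M)\|_1}{\sum_{ij} M_{ij}} \leq \eps .
\end{equation}

Osborne's algorithm starts from $D=I$. An \emph{update} of index $j$ multiplies $D_{jj}$ by $\sqrt{c_j(M)/r_j(M)}$, which equalizes the sums of row $j$ and column $j$. A \emph{cycle} updates the indices $1,\dots,n$ in turn, and cycles are repeated until~\eqref{eq:imbalance} holds.

The algorithm is hard to analyze because each update disturbs the indices balanced before it. Ostrovsky, Rabani, and Yousefi~\cite{ORY17} gave the first polynomial bound. Altschuler and Parrilo~\cite{AP23} obtained a near-linear bound for a variant that picks indices at random. Cai, Altschuler, and Diakonikolas~\cite{CAD25} then proved the same bound for the cyclic algorithm itself. Theirs is the only earlier proof of this result that we know of.

\subsection{Contribution}

We give a simpler proof of the main theorem of~\cite{CAD25}. Let $m$ be the number of nonzero entries of $A$, let $\kappa$ be their sum divided by the smallest of them, and let $d$ be the diameter of the directed graph with edge set $E=\{(i,j): A_{ij}>0\}$. All logarithms are in base $2$.

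\begin{theorem}[{\cite[Theorem 1]{CAD25}, with explicit constants}]\label{thm:main}
Let $A$ be balanceable and let $\eps>0$. However long Osborne's algorithm is run, at most
\[
    \frac{\log\kappa}{\eps}\,\min\Big\{\frac{4}{\eps},\,20d\Big\}
\]
of its cycles end with imbalance greater than $\eps$. In particular, it reaches an $\eps$-balancing within $\cO\big(\frac{\log\kappa}{\eps}\min\{\frac1\eps,d\}\big)$ cycles and $\cO\big(m\frac{\log\kappa}{\eps}\min\{\frac1\eps,d\}\big)$ arithmetic operations.
\end{theorem}

The statement is slightly stronger than the original, since it also counts any unbalanced cycles that come after the first balanced one. The proof uses no outside results beyond the Cauchy--Schwarz and Jensen inequalities.

\paragraph{Analysis overview.}
As in earlier work, the potential is the sum $\varphi$ of the entries of the current matrix. An update of index $j$ is known to lower it by $(\sqrt{r_j}-\sqrt{c_j})^2$~\cite{ORY17}. This formula assigns progress to \emph{indices}, and over a cycle it involves row and column sums of $n$ different matrices. Much of the work in~\cite{CAD25} goes into comparing those sums.

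We assign progress to \emph{entries}. The same decrease equals the total of $(x-y)^2/(x+y)$ over all entries, where $x$ is the old value and $y$ the new one (Lemma~\ref{lem:descent}). An entry is rescaled twice per cycle, and we look only at the second rescaling. These second rescalings account for all of the imbalance left at the end of the cycle, and their new values are exactly the entries of the final matrix. Cauchy--Schwarz therefore bounds the progress of the cycle from below in terms of the final matrix alone (Proposition~\ref{prop:cycle}). The theorem follows by summing over cycles.

\subsection{Further Related Work}

\paragraph{Earlier analyses of Osborne's algorithm.}
Two ingredients below are known, and we reprove both. Lemma~\ref{lem:gap}, which bounds how far the potential can fall, is due to Altschuler and Parrilo~\cite{AP23}. Inequality~\eqref{eq:movement}, which bounds the final imbalance by the size of the second rescalings, occurs in other notation as an intermediate step in the proof of~\cite[Lemma 5]{CAD25}. What we add is the entrywise form of the descent identity and the per-cycle inequality it yields. A detailed comparison is in \S\ref{ssec:discussion}.

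\paragraph{Coordinate descent and Sinkhorn's algorithm.}
Comparing both the progress and the gradient to the movement of the iterates is a standard plan for cyclic methods; see, e.g.,~\cite{BT13}. For Sinkhorn's algorithm, progress is a Kullback--Leibler divergence, and Pinsker's inequality converts it to a squared $\ell_1$ error~\cite{AWR17}. Here that role is played by $\sum (x-y)^2/(x+y)$, known as triangular discrimination or Le Cam's divergence, whose comparison with the $\ell_1$ distance is classical~\cite{Top00}. Using convexity to improve $\eps^{-2}$ to $\eps^{-1}$ follows~\cite{DGK18} for Sinkhorn's algorithm and~\cite{AP23} for Osborne's; see~\cite{Pey26} for a general treatment of two-block Bregman projections. We carry out this step with the textbook device of telescoping reciprocal gaps~\cite[\S2.1.5]{Nes04}, after shifting the gap so that the two phases used in~\cite{DGK18,AP23,CAD25} become one.

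\section{Preliminaries}

\paragraph{Notation.}
In a balanceable matrix, row $j$ vanishes if and only if column $j$ does. We discard such indices, so every row and column of $A$ has a positive entry. Then $2\leq n\leq m\leq\kappa$, and in particular $\log\kappa\geq1$. If the graph is not strongly connected, we set $d=\infty$.

A \emph{scaling} of $A$ is a matrix $M$ with entries $M_{ij}=2^{u_i-u_j}A_{ij}$ for some $u\in\R^n$. It is positive on $E$ and zero elsewhere, and we write $M_e=M_{ij}$ for an edge $e=(i,j)$. Its potential is $\varphi(M):=\sum_{e\in E}M_e$, and $\varphi_*$ is the infimum of $\varphi$ over all scalings. Since $\|r(M)\|_1=\|c(M)\|_1=\varphi(M)$, we always have $g(M)\leq2$.

\paragraph{Bounds on the potential.}
The following lemma limits the progress that remains to be made from a given scaling. It does not involve the algorithm.

\begin{lemma}[Gap Lemma~\cite{AP23}]\label{lem:gap}
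Let $M$ be a scaling with $\varphi(M)\leq\varphi(A)$. Then $\log(\varphi(M)/\varphi_*)\leq\log\kappa$. If $d<\infty$, then also $\log(\varphi(M)/\varphi_*)\leq R\,g(M)$, where $R:=d\log\kappa$.
\end{lemma}

\begin{proof}
Let $\mu$ be the smallest positive entry of $A$, so that $\varphi(A)=\kappa\mu$. In any scaling, an edge leaving an index with the largest $u_i$ has value at least $\mu$. Hence $\varphi_*\geq\mu$, which gives the first bound.

For the second, let $u$ define $M$. Each edge $(i,j)$ has $2^{u_i-u_j}\mu\leq M_{ij}\leq\kappa\mu$, so $u_i-u_j\leq\log\kappa$. Summing along shortest paths gives $\max_i u_i-\min_i u_i\leq R$. Adding a constant to $u$ does not change $M$, so we may assume $\|u\|_\infty\leq R/2$. Likewise, any scaling $N$ with $\varphi(N)\leq\varphi(A)$ is defined by some $v$ with $\|v\|_\infty\leq R/2$. Put $w=v-u$. Jensen's inequality and $\|w\|_\infty\leq R$ give
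\[
    \log\frac{\varphi(N)}{\varphi(M)}
    =\log\sum_{ij}\frac{M_{ij}}{\varphi(M)}\,2^{w_i-w_j}
    \geq\sum_{ij}\frac{M_{ij}}{\varphi(M)}\,(w_i-w_j)
    =\frac{\langle w,\,r(M)-c(M)\rangle}{\varphi(M)}
    \geq-R\,g(M).
\]
Now take the infimum over $N$.
\end{proof}

\section{Near-Linear Runtime of Osborne's Algorithm}

We analyze first one update, then one cycle, and then the whole run.

\subsection{Proof of Theorem~\ref{thm:main}}

For $x,y>0$, define
\[
    \delta(x,y):=\frac{(x-y)^2}{x+y}.
\]
This function is non-negative, symmetric, and homogeneous: $\delta(tx,ty)=t\,\delta(x,y)$ for $t>0$.

\begin{lemma}[Entrywise Descent Lemma]\label{lem:descent}
If an update takes the scaling $M$ to $M'$, then
\[
    \varphi(M)-\varphi(M')=\sum_{e\in E}\delta(M_e,M'_e).
\]
\end{lemma}

\begin{proof}
Let $j$ be the updated index, and write $r_j(M)=a^2$ and $c_j(M)=b^2$ with $a,b>0$. The update multiplies row $j$ by $b/a$ and column $j$ by $a/b$, and changes nothing else. This row and column share no edge, and both of their sums become $ab$. So the left side is $a^2+b^2-2ab=(a-b)^2$. By homogeneity, the right side is
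\[
    a^2\,\delta(1,b/a)+b^2\,\delta(1,a/b)=(a+b)\,\delta(a,b)=(a-b)^2. \qedhere
\]
\end{proof}

The next proposition is the only place where the cyclic structure is used to bound progress.

\begin{proposition}[Progress per cycle]\label{prop:cycle}
If a cycle takes the scaling $M$ to $N$, then
\[
    \varphi(M)\geq\Big(1+\frac{g(N)^2}{4}\Big)\varphi(N).
\]
\end{proposition}

\begin{proof}
During the cycle, each edge $e$ is rescaled twice, once for each endpoint. Let $H_e$ be its value between the two rescalings, so that the second takes $H_e$ to $N_e$. Put $S:=\sum_e|H_e-N_e|$.

Right after index $j$ is updated, its row and column sums agree. The only edges at $j$ that change later in the cycle are those whose other endpoint comes after $j$, and each of them moves from $H_e$ to $N_e$. Thus $|r_j(N)-c_j(N)|$ is at most the sum of $|H_e-N_e|$ over the edges whose earlier endpoint is $j$. Summing over $j$ counts each edge once, so
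\begin{equation}\label{eq:movement}
    g(N)\,\varphi(N)=\|r(N)-c(N)\|_1\leq S.
\end{equation}

Now add up Lemma~\ref{lem:descent} over the cycle, keeping only the second rescaling of each edge. This gives the first step in
\begin{equation}\label{eq:chain}
    \varphi(M)-\varphi(N)
    \;\geq\;\sum_e\frac{(H_e-N_e)^2}{H_e+N_e}
    \;\geq\;\frac{S^2}{\sum_e(H_e+N_e)}
    \;\geq\;\frac{S^2}{2\varphi(N)+S}
    \;\geq\;\frac{g(N)^2}{2+g(N)}\,\varphi(N).
\end{equation}
The second step is Cauchy--Schwarz, and the third uses $H_e\leq N_e+|H_e-N_e|$. The fourth follows from~\eqref{eq:movement}, because $s\mapsto s^2/(2\varphi(N)+s)$ is increasing for $s\geq0$. Finally, $2+g(N)\leq4$.
\end{proof}

It remains to sum this progress in two ways, one for each term of the minimum.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $\eps<2$, as otherwise every scaling satisfies~\eqref{eq:imbalance}. Let $M^{(k)}$ be the matrix after $k$ cycles, and set $g_k:=g(M^{(k)})$ and $\Phi_k:=\log(\varphi(M^{(k)})/\varphi_*)\geq0$. Call cycle $k\geq1$ \emph{bad} if $g_k>\eps$. Since $g_k^2/4\leq1$ and $\log(1+x)\geq x$ on $[0,1]$ (recall that the base is $2$), Proposition~\ref{prop:cycle} gives
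\begin{equation}\label{eq:progress}
    \Phi_{k-1}-\Phi_k\geq g_k^2/4\qquad\text{for all }k\geq1.
\end{equation}
By Lemma~\ref{lem:gap}, $\Phi_0\leq\log\kappa$. Hence at most $4\eps^{-2}\log\kappa$ cycles are bad.

For the other bound, suppose $d<\infty$. Let $R=d\log\kappa\geq1$ and $h_k:=\Phi_k+\eps R$. If cycle $k$ is bad, then Lemma~\ref{lem:gap} gives $h_k\leq2Rg_k\leq4R^2$. By~\eqref{eq:progress}, we then have $h_{k-1}\geq h_k+h_k^2/(16R^2)$, and so
\[
    \frac1{h_k}-\frac1{h_{k-1}}\geq\frac{1}{16R^2+h_k}\geq\frac1{20R^2}.
\]
The sequence $1/h_k$ is positive, non-decreasing, and at most $1/(\eps R)$. Hence at most $20R/\eps$ cycles are bad.

Both bounds exceed $1$, so adding the first cycle that is not bad at most doubles the count. A cycle, together with the test~\eqref{eq:imbalance}, takes $n\leq m$ square roots and $\cO(m)$ other arithmetic operations.
\end{proof}

\subsection{Discussion and extensions}\label{ssec:discussion}

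The proof in~\cite{CAD25} continues from~\eqref{eq:movement} by bounding $S$ in terms of the imbalances $|r_j-c_j|$ met during the cycle (their Lemma 5). It then divides the indices into two classes using a tuned threshold. One class is charged to the descent, and the other is handled by comparing mid-cycle row and column sums with those at both ends of the cycle. An averaging argument selects one good cycle from a batch (their Proposition 1). The batches are restarted each time the potential halves (their Proposition 2), and that result is in turn applied over a geometric sequence of accuracies, followed by a final phase.

None of these steps is needed here. Lemma~\ref{lem:descent} expresses the descent through the same differences $H_e-N_e$ that define $S$, so the two can be compared directly. The only mid-cycle quantity left over is $\sum_eH_e$, which is at most $\varphi(N)+S$. The resulting inequality is multiplicative and holds for every cycle, so it telescopes without batches or restarts.

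Proposition~\ref{prop:cycle} uses only that each index is updated once per cycle. We therefore also recover Corollaries 1 and 2 of~\cite{CAD25}.

\begin{corollary}[Arbitrary orders and parallel updates]
Theorem~\ref{thm:main} remains true if each cycle visits the indices in its own arbitrary order. Given a proper $p$-coloring of the graph of $A$, the same bounds can be achieved with $p$ rounds of simultaneous updates per cycle.
\end{corollary}

\begin{proof}
The first claim has the same proof as the theorem. For the second, order the indices by color. Indices of one color share no edge, so their updates read and write disjoint sets of entries.
\end{proof}

Like the main theorem of~\cite{CAD25}, our analysis assumes exact arithmetic. Their separate finite-precision result~\cite[Theorem 2]{CAD25} is not reproved here.

\section{An Illustrative Example}

Consider a directed triangle, and list its entries in the order $(M_{12},M_{23},M_{31})$. Starting from $(1,16,1)$, the three updates of the first cycle give
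\[
    (1,16,1)\;\xrightarrow{\;j=1\;}\;(1,16,1)\;\xrightarrow{\;j=2\;}\;(4,4,1)\;\xrightarrow{\;j=3\;}\;(4,2,2)=N.
\]
As Lemma~\ref{lem:descent} predicts, the second update lowers the potential by $9=\delta(1,4)+\delta(16,4)$, and the third by $1=\delta(4,2)+\delta(1,2)$. The intermediate values are $H=(1,4,1)$, so $S=6$, while $\|r(N)-c(N)\|_1=4$ and $\varphi(N)=8$. The chain~\eqref{eq:chain} reads
\[
    10\;\geq\;\frac{14}{5}\;\geq\;\frac{18}{7}\;\geq\;\frac{18}{11}\;\geq\;\frac45 .
\]
Note that $H$ is not a scaling of the input, since scalings preserve the product of the entries around the triangle. Its entries are recorded at different times, and the proof never requires them to occur together.

\section{Conclusion}

When the progress of Osborne's algorithm is counted entry by entry, each cycle is seen to lower $\log\varphi$ by at least a quarter of the squared imbalance it leaves behind. Together with the known bounds on the potential, this one inequality gives both rates in the theorem of Cai, Altschuler, and Diakonikolas.

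\end{document}
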